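\documentclass[11pt]{article}
\usepackage[letterpaper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}

\title{Causal effect on the number of life years lost without positivity: Efficient estimation and sharp rate conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The number of life years lost due to a specific event summarizes competing risks data on the time scale of the study. Ziersen and Martinussen (2025) gave an efficient estimator of the corresponding average treatment effect, assuming that the probabilities of treatment and of remaining uncensored are bounded away from zero. We replace this assumption by a moment condition which, for hazards bounded above and below, holds exactly when the efficiency bound is finite. Our estimator refits the nuisance learners on a data-driven sequence of shrinking risk sets. It is asymptotically linear and efficient, uniformly over all horizons up to the end of follow-up. It suffices that the event hazards can be learned at rate $n^{-\alpha}$, and the treatment and censoring mechanisms at rate $n^{-\beta}$, with $\alpha+\beta>1/2$ and $\beta>1/4$. When the weights have more moments, the same estimator works on a larger set of rates. For every moment order, this set is optimal for black-box procedures up to its boundary. Without refitting, no rates $\alpha,\beta<1/2$ suffice under a finite efficiency bound alone.
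\end{abstract}

\section{Introduction}

In a cohort with staggered entry, few patients are followed for the whole length of the study, and some kinds of patients are hardly ever given one of the treatments. The probability of being observed under a given treatment at a given time then comes arbitrarily close to zero. If entry is uniform over the study period, for example, it falls linearly to zero at the end of follow-up. Yet this is a natural horizon at which to report the number of life years lost due to a specific cause (Andersen, 2013).

Ziersen and Martinussen (2025) defined the average treatment effect (ATE) on this scale. Their Theorem 1 shows that a cross-fitted one-step estimator is asymptotically linear and efficient at a fixed horizon. It assumes consistent nuisance estimators, a remainder of order $o_p(n^{-1/2})$, and positivity: the true and estimated propensity scores and survival functions must be bounded away from zero. Such bounds are standard, see Westling et al.\ (2024). Without covariates, inference up to the end of follow-up was developed by Gill (1983), Ying (1989) and Tian et al.\ (2020). With covariates, Tenkorang et al.\ (2026) respond to limited follow-up by changing the estimand.

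The closest results that keep the estimand concern uncensored outcomes. Hirshberg and Wager (2021) need only square integrable weights, but require the outcome regression error to lie in a Donsker class, which roughly means an outcome rate faster than $n^{-1/4}$. Pham et al.\ (2023) adapt their balancing approach to survival data. Dorn (2025) allows general learners and assumes $\Pr\{\pi(X)\le u\}\lesssim u^{\gamma_0-1}$ for the propensity score. For $\gamma_0>2$ he recovers the usual product condition when errors are measured in norms stronger than $L_2$. For $L_2$ errors his condition is $r_\mu r_e^{1-2/(\gamma_0+1)}=o(n^{-1/2})$, where $r_\mu$ and $r_e$ are the outcome and propensity errors. These errors are taken over the whole population, including regions with few observations, and he shows that weak overlap makes such rates harder to attain.

In this paper, we show that rates faster than $n^{-1/4}$ suffice whenever the efficiency bound is finite, for treatment and censoring together. Each learner only has to be accurate on the population from which its training data are drawn. The event hazards may be learned at any polynomial rate if the other learners compensate. We also determine the attainable rates under every higher moment condition on the weights. The method is to refit the learners each time the estimated weight has doubled. It borrows from landmarking (van Houwelingen, 2007), case-control sampling (Prentice and Pyke, 1979) and multilevel splitting for rare events (C\'erou and Guyader, 2007). Ma et al.\ (2023) showed that a \emph{known} likelihood ratio with finite second moment is compatible with nearly the usual rates in kernel regression. Here the weights are unknown and the learners are arbitrary.

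Sections 2 and 3 contain the setup and the assumptions on the data. Section 4 constructs the estimator, states the main theorem and extends it to variable importance. Section 5 gives learners that meet the assumptions, Section 6 gives the lower bound, and Section 7 discusses limitations. Proofs are in the appendices.

\section{Notation and setup}

Let $T$ be an event time, $\Delta\in\{1,2\}$ its cause, $C$ a censoring time, $A\in\{0,1\}$ a treatment and $X\in\mathcal X\subset\mathbb R^d$ a covariate vector. We observe $n$ independent copies of $O=(\tilde T,\tilde\Delta,A,X)\sim P$, where $\tilde T=T\wedge C$ and $\tilde\Delta=\ind(T\le C)\Delta$. Time is scaled so that the largest horizon of interest is $1$.

Given $A=a$ and $X=x$, write $\lambda_i$ for the cause-specific hazards, $F_i$ for the cumulative incidence functions, $S$ for the survival function of $T$ and $S_C$ for that of $C$. Let $\pi=P(A=a\mid X=x)$. Most arguments concern one fixed arm $a$, and we suppress $(a,x)$. Define
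\[
g(s)=\pi S_C(s),\qquad r(s)=1-s,\qquad W(s)=r(s)/g(s),\qquad \dd\mu=g(s)\dd s\,P(\mathrm dx).
\]
Let $R(s)=\ind(A=a,\tilde T\ge s)$, $N_i(s)=\ind(A=a,\tilde T\le s,\tilde\Delta=i)$ and $\mathrm dM_i=\mathrm dN_i-R\lambda_i\dd s$. Under independent censoring the $M_i$ are martingales given $X$, and $E\{R(s)\mid X\}=S(s)g(s)$.

The symbol $Pf$ is an integral over a new observation with fitted functions held fixed, whereas $E$ also averages over training data. The empirical mean is $\mathbb P_n$. Time integrals without limits are over $[0,1)$. The constants in $\lesssim$ depend only on the constants and the moment in Assumptions A and B below.

\section{Causal estimand and nuisance parameters}

Fix a cause $j$. For a horizon $t\in[0,1]$ let
\[
L_j(t\mid a,x)=\int_0^tF_j(u\mid a,x)\dd u,\qquad
\psi_j(t)=P\{L_j(t\mid1,X)-L_j(t\mid0,X)\}.
\]

\begin{assumption}[Data]
For both arms:
\begin{itemize}
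\item[A1] $(T,\Delta)$ and $C$ are independent given $(A,X)$. The hazards satisfy $\lambda_1,\lambda_2\le\bar\lambda$ on $[0,1]$, and $S_C$ is continuous on $[0,1)$ with $S_C(0)=1$.
\item[A2] $P\int rW^q\dd s<\infty$ for some $q\ge1$.
\end{itemize}
\end{assumption}

Assumption A2 implies that $g>0$ on $[0,1)$ almost surely, so the hazards are identified. Under consistency and exchangeability, $\psi_j(t)$ is then the ATE on the number of life years lost to cause $j$ before $t$. Positivity implies A2 for every $q$. In contrast, A2 permits $\inf_x\pi=0$ and $S_C(1-)=0$ for every $x$.

For hazards $\hat\lambda_1,\hat\lambda_2$ and a weight function $w(s,x)$, define
\begin{equation}\label{score}
\hat\varphi^a_t=\hat L_j(t)+\sum_{i=1,2}\int_0^t w(s)\hat H_{ij}(s,t)\{\mathrm dN_i(s)-R(s)\hat\lambda_i(s)\dd s\},
\end{equation}
where hats denote quantities computed from $\hat\lambda_1,\hat\lambda_2$ and
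\[
H_{ij}(s,t)=\int_s^t\Big\{\ind(i=j)-\frac{F_j(u)-F_j(s)}{S(s)}\Big\}\dd u .
\]
Let $\varphi^a_t$ be \eqref{score} at the true hazards and $w=1/g$. The efficient influence function of $\psi_j(t)$ is $\tilde\psi_t=\varphi_t^1-\varphi_t^0-\psi_j(t)$ (Ziersen and Martinussen, 2025, Lemma 1). Since $|H_{ij}|\le r$, it is square integrable under Assumption A with $q=1$. The converse follows from a classical argument (van der Vaart, 1991; see also Khan and Tamer, 2010).

\begin{proposition}\label{prop:nec}
Suppose that A1 holds, that $g>0$ on $[0,1)$, and that $\lambda_j$ is bounded away from zero on $[t_0,1]$ for some $t_0<1$, uniformly in $(a,x)$. If A2 fails for $q=1$, then $P\tilde\psi_1^2=\infty$ and $\psi_j(1)$ has no regular estimator.
\end{proposition}
\begin{proof} See Appendix A. \end{proof}

\section{Estimation and inference}

\subsection{Average treatment effect}

A \emph{landmark} is a measurable function $\sigma:\mathcal X\to[0,1]$. Given a landmark and $u\in(0,1]$, we \emph{retain} each subject independently with probability
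\[
\varrho_{\sigma,u}(O)=\{1-\sigma(X)\}\ind\{A=a,\tilde T>\sigma(X)\}+u\,\ind\{A\ne a,\sigma(X)=0\}.
\]
The retained subjects with $A=a$ form a survival sample with delayed entry at $\sigma(X)$. Those with $\sigma(X)=0$ form a case-control sample with propensity score $\pi_u=\pi/\{\pi+u(1-\pi)\}$. Denote the covariate distributions in these two samples by $P'$ and $P''$.

\begin{assumption}[Learners]
There are $\alpha,\beta\in(0,1/2)$ and $c_0<\infty$ such that the following hold for both arms and all $\sigma$, $u$ and $m$.
\begin{itemize}
\item[B1] From $m\ge1$ copies of $O$, the event learner returns $\hat\lambda_1,\hat\lambda_2$ with values in $[0,\bar\lambda]$. With $D=\sum_i|\hat\lambda_i-\lambda_i|$ and $\mu_\sigma=P\int_\sigma^1g\dd s$,
\[
E\,P\int_\sigma^1gD^2\dd s\le c_0\,\mu_\sigma^{1-2\alpha}m^{-2\alpha}.
\]
\item[B2] From $m\ge0$ retained subjects with $A=a$, the censoring learner returns a right-continuous survival function $\hat S_\sigma$ on $[\sigma,1)$ with $\hat S_\sigma(\sigma)=1$ and
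\[
E\,P'\sup_{\sigma\le s<1}\Big[\hat S_\sigma(s)^{1/2}-\{S_C(s)/S_C(\sigma)\}^{1/2}\Big]^2\le c_0(m+1)^{-2\beta}.
\]
\item[B3] From $m\ge0$ retained subjects with $\sigma(X)=0$, the propensity learner returns $\hat\pi_u$ with values in $[0,1]$ and $E\,P''(\hat\pi_u^{1/2}-\pi_u^{1/2})^2\le c_0(m+1)^{-2\beta}$.
\end{itemize}
\end{assumption}

Up to constants, $m\mu_\sigma$ is the expected person-time observed after the landmark. Thus B1 says that the mean squared error over this person-time is of order $(m\mu_\sigma)^{-2\alpha}$. No learner is asked to extrapolate, and no inverse probability appears in Assumption B. Delayed entry leaves the hazards unchanged and case-control sampling only shifts the logit of $\pi$, so all the learning problems share the same regression functions.

We now construct the nuisance estimators for one arm from a training sample of size $2m$. One half is kept for monitoring. Put $J=\lceil\log_4m\rceil$, and take from the other half disjoint blocks $k=0,\dots,J-1$ of sizes $m_k=\lfloor m/\{(J-k)(J-k+1)\}\rfloor$. Start from $\sigma_0=0$ and write $r_k=1-\sigma_k$. Stage $k$ has three steps.
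\begin{enumerate}
\item Apply the three learners to block $k$ with $\sigma=\sigma_k$ and $u=2^{-k}$. Call the fitted hazards $\hat\lambda_{i,k}$. With $f_u(z)=1\wedge[z/\{1-(1-u)z\}]$, put
\[
\hat G_k(s)=\begin{cases}f_u(\hat\pi_u)\hat S_{\sigma_k}(s),&\sigma_k=0,\\ \hat S_{\sigma_k}(s),&\sigma_k>0.\end{cases}
\]
\item Set $\sigma_{k+1}=\inf\{s\in[\sigma_k,1):\hat G_k(s)<r(s)/(2r_k)\}$, where $\inf\emptyset=1$.
\item Let $\hat p_k$ and $\hat z_k$ be the averages of $\varrho_{\sigma_k,2^{-k}}$ and $r_k^2$ over the monitoring half.
\end{enumerate}
Let $\kappa$ be the first $k$ for which
\begin{equation}\label{stop}
2^k(\hat p_k+1/m)>32\,\hat z_k,
\end{equation}
or $\kappa=J$ if there is none. On $I_k=[\sigma_k,\sigma_{k+1})$, for $k<\kappa$, define
\[
w=\frac{2^k}{r_k\hat G_k},\qquad \hat\lambda_i=\hat\lambda_{i,k}.
\]
On $[\sigma_\kappa,1)$ put $w=0$ and $\hat\lambda_i=\hat\lambda_{i,0}$. Writing $\hat W=rw$, we have $\hat W\le2^{k+1}$ on $I_k$.

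If all fits were exact, then $w=1/g$ before $\sigma_\kappa$, and $\sigma_k$ would be the first time at which $W$ exceeds $2^k$, for $k\ge1$. Rule \eqref{stop} ends the construction when the risk set is expected to be empty, or when it is much larger than the fitted weights imply.

Finally we cross-fit (Chernozhukov et al., 2018). Split the data into a fixed number $K\ge2$ of folds of nearly equal size. For each fold, run the construction in both arms on the remaining data, dropping one observation if their number is odd, and evaluate $\hat\varphi_t=\hat\varphi_t^1-\hat\varphi_t^0$ on the fold. Let $\hat\psi_j(t)$ and $\hat V(t)$ be the empirical mean and variance of the resulting $n$ values. The construction does not use $\alpha$, $\beta$ or $q$.

\begin{theorem}\label{thm:main}
Suppose that Assumptions A and B hold, and that
\begin{equation}\label{rate}
\alpha+\beta>\tfrac12\qquad\text{and}\qquad\max\{2\beta,\ \alpha+(1-1/q)\beta\}>\tfrac12 .
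\end{equation}
Then
\begin{equation}\label{al}
\sup_{0\le t\le1}\big|\hat\psi_j(t)-\psi_j(t)-\mathbb P_n\tilde\psi_t\big|=o_p(n^{-1/2}).
\end{equation}
The process $\sqrt n(\hat\psi_j-\psi_j)$ converges weakly in $C[0,1]$ to a centered Gaussian process with covariance $P\tilde\psi_s\tilde\psi_t$, and $\hat V(t)\to P\tilde\psi_t^2$ in probability for each $t$. Expansion \eqref{al} is uniform over any family of laws that satisfy the assumptions with common constants and for which $P\int rW^q\ind(W>y)\dd s\to0$ uniformly as $y\to\infty$.
\end{theorem}
\begin{proof} See Appendix B. \end{proof}

For $q=1$, condition \eqref{rate} reads $\alpha+\beta>1/2$ and $\beta>1/4$. With such learners and in the setting of Proposition \ref{prop:nec}, the estimator is therefore efficient whenever a regular estimator exists. Under positivity, $q$ can be taken arbitrarily large and \eqref{rate} becomes the familiar condition $\alpha+\beta>1/2$. Uniformity in $t$ allows a data-dependent horizon $\hat t\le1$ that converges in probability, such as the largest follow-up time, with $\psi_j(\hat t)$ as the target.

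\subsection{Best partially linear projection}

Fix $t$ and let $\tau_j(x)=L_j(t\mid1,x)-L_j(t\mid0,x)$. Ziersen and Martinussen (2025) measure the importance of the covariate $X_l$ by
\[
\Omega_j^l=P\{(\tau_j-\tau_j^l)(X_l-E^l)\}/\chi^l,\qquad \chi^l=P(X_l-E^l)^2,
\]
where $\tau_j^l=E\{\tau_j(X)\mid X_{-l}\}$ and $E^l=E(X_l\mid X_{-l})$. Let $\hat\Omega_j^l$ be the ratio of the cross-fitted means of $(\hat\varphi_t-\hat\tau_j^l)(X_l-\hat E^l)$ and $(X_l-\hat E^l)^2$. The additional conditions below are those of their Theorem 2.

\begin{corollary}\label{cor}
Assume the conditions of Theorem \ref{thm:main} and $\chi^l>0$. Suppose that, in each fold, $|X_l-\hat E^l|$ is bounded by a constant and that $\|\hat\tau_j^l-\tau_j^l\|$ and $\|\hat E^l-E^l\|$ are $o_p(n^{-1/4})$ in $L_2(P)$. Then $\hat\Omega_j^l$ is asymptotically linear with influence function
\[
\{(\varphi_t^1-\varphi_t^0-\tau_j^l)(X_l-E^l)-\Omega_j^l(X_l-E^l)^2\}/\chi^l .
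\]
\end{corollary}
\begin{proof} See Appendix B. \end{proof}

\section{Examples}

Say that a class of possibly unbounded functions has \emph{entropy exponent} $p>0$ if, for some $c$ and all $\epsilon\in(0,1]$, it contains an $\epsilon$-net in supremum norm with at most $\exp(c\epsilon^{-p})$ elements.

\begin{proposition}\label{prop:learn}
Assume A1. Suppose that $\lambda_1,\lambda_2$ belong to a known class of $[0,\bar\lambda]$-valued functions with entropy exponent $p_1$. Suppose that the log censoring hazard and the logit of $\pi$ belong to known classes of log hazards and logits with entropy exponent $p_2$. Then there are learners satisfying Assumption B with $\alpha=1/(2+p_1)$ and $\beta=1/(2+p_2)$. If the logit of $\pi$ instead belongs to a known finite-dimensional linear space, B3 can be met for every $\beta<1/2$.
\end{proposition}
\begin{proof} See Appendix C. \end{proof}

Theorem \ref{thm:main} thus applies with $q=1$ whenever $p_2<2$ and $p_1p_2<4$. Nothing is assumed about the covariate distribution beyond A2, and $p_1$ may be far above the Donsker threshold $2$.

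As an illustration, take a randomized trial with $\mathcal X=[0,1]^d$ and $S_C(s\mid a,x)=(1-s)^{\gamma(a,x)}$. Let $\log\gamma$ be unknown in a H\"older ball of order greater than $d/2$, so that $p_2<2$. Positivity at the horizon fails for every subject. Assumption A2 with $q=1$ holds exactly when $\gamma<3$ almost surely and $P(3-\gamma)^{-1}<\infty$. Uniform entry corresponds to $\gamma=1$, and recruitment that increases linearly from zero to $\gamma=2$.

\section{Optimality of the rate condition}

We use the structure-agnostic viewpoint of Balakrishnan et al.\ (2023) and Jin and Syrgkanis (2024), enlarged to permit refitting. Let $\pi=1/2$ be known. An \emph{oracle} maps each arm and landmark $\sigma$ to functions $(\hat\lambda_1,\hat\lambda_2,\hat S_\sigma)$. These satisfy the inequality in B1 with $m=n$, and that in B2 with $m=np_\sigma$, where $p_\sigma=P\{r(\sigma)S(\sigma)g(\sigma)\}$. Each answer is thus as accurate as if the whole sample had been spent on it.

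A \emph{black-box procedure} is a possibly randomized estimator based on the data and at most $B_n$ adaptively chosen oracle queries, where $B_n<\infty$ is arbitrary. The proof of Theorem \ref{thm:main} uses the learners only through their error bounds, so that theorem also holds with an oracle in their place.

\begin{theorem}\label{thm:lower}
Let $q\ge1$, $\alpha,\beta\in(0,1/2)$ and $\bar\lambda\ge2$, and let $c_0$ be sufficiently large. Suppose that one of the following holds:
\begin{itemize}
\item[(i)] $\alpha+\beta<1/2$;
\item[(ii)] $\max\{2\beta,\alpha+(1-1/q)\beta\}<1/2$;
\item[(iii)] $q=1$, and only the landmark $\sigma=0$ may be queried.
\end{itemize}
Then there are $c>0$, $q'>q$ and a family of laws satisfying A1, with $P\int rW^{q'}\dd s$ uniformly bounded, that has the following property. For every black-box procedure $\hat\psi$ and all large $n$, some law in the family and some oracle for it give
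\[
\Pr\{|\hat\psi-\psi_1(1)|>n^{-1/2+c}\}\ge1/3 .
\]
\end{theorem}
\begin{proof} See Appendix C. \end{proof}

Parts (i) and (ii) show that \eqref{rate} is sharp up to its boundary. Part (i) is the analogue of the known product bound. Part (ii) is caused by a small, heavily censored subgroup that the censoring learner never detects. Part (iii) shows that the refitting is essential.

\section{Discussion}

We have shown that a finite efficiency bound can replace positivity of treatment and censoring, and that learners faster than $n^{-1/4}$ remain sufficient. Rate double robustness does become asymmetric. At $q=1$, good treatment and censoring learners compensate for a slow event learner, but the reverse holds only while $\beta>1/4$. This restriction concerns black-box procedures. Methods that exploit a known outcome class, such as that of Hirshberg and Wager (2021), can avoid it.

Theorem \ref{thm:main} does not contain every case of the theorem of Ziersen and Martinussen (2025). We bound the remainder instead of assuming that it is negligible, and for this we require bounded event hazards and rate guarantees that hold on subpopulations. The censoring estimator may be a step function, but a step-function estimator of the cumulative event hazards must first be smoothed. We have not settled the boundary of \eqref{rate}. The block sizes and the constant in \eqref{stop} were chosen for the proof, and we have not studied finite-sample performance.

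\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Andersen, P. K. (2013). Decomposition of number of life years lost according to causes of death. \emph{Stat. Med.} 32, 5278--5285.

Balakrishnan, S., Kennedy, E. H., and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Baraud, Y., and Chen, J. (2024). Robust estimation of a regression function in exponential families. \emph{J. Statist. Plann. Inference} 233; arXiv:2011.01657.

Barron, A. R., and Cover, T. M. (1991). Minimum complexity density estimation. \emph{IEEE Trans. Inform. Theory} 37, 1034--1054.

C\'erou, F., and Guyader, A. (2007). Adaptive multilevel splitting for rare event analysis. \emph{Stoch. Anal. Appl.} 25, 417--443.

Chernozhukov, V., et al.\ (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econom. J.} 21, C1--C68.

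Dorn, J. (2025). How much weak overlap can doubly robust t-statistics handle? arXiv:2504.13273.

Gill, R. D. (1983). Large sample behaviour of the product-limit estimator on the whole line. \emph{Ann. Statist.} 11, 49--58.

Hirshberg, D. A., and Wager, S. (2021). Augmented minimax linear estimation. \emph{Ann. Statist.} 49, 3206--3227.

Jin, J., and Syrgkanis, V. (2024). Structure-agnostic optimality of doubly robust learning for treatment effect estimation. arXiv:2402.14264.

Khan, S., and Tamer, E. (2010). Irregular identification, support conditions, and inverse weight estimation. \emph{Econometrica} 78, 2021--2042.

Ma, C., Pathak, R., and Wainwright, M. J. (2023). Optimally tackling covariate shift in RKHS-based nonparametric regression. \emph{Ann. Statist.} 51, 738--761.

Pham, K., et al.\ (2023). A stable and efficient covariate-balancing estimator for causal survival effects. arXiv:2310.02278.

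Prentice, R. L., and Pyke, R. (1979). Logistic disease incidence models and case-control studies. \emph{Biometrika} 66, 403--411.

Robins, J. M., and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Stat. Med.} 16, 285--319.

Tenkorang, N., Duah, E., and Nyarko, B. (2026). Limited follow up overlap in causal survival analysis: Censoring-adjusted weighting for restricted mean survival time. arXiv:2611.19743.

Tian, L., et al.\ (2020). On the empirical choice of the time window for restricted mean survival time. \emph{Biometrics} 76, 1157--1166.

van der Vaart, A. W. (1991). On differentiable functionals. \emph{Ann. Statist.} 19, 178--204.

van Houwelingen, H. C. (2007). Dynamic prediction by landmarking in event history analysis. \emph{Scand. J. Statist.} 34, 70--85.

Westling, T., Luedtke, A., Gilbert, P. B., and Carone, M. (2024). Inference for treatment-specific survival curves using machine learning. \emph{J. Amer. Statist. Assoc.} 119, 1541--1553.

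Ying, Z. (1989). A note on the asymptotic properties of the product-limit estimator on the whole line. \emph{Statist. Probab. Lett.} 7, 311--314.

Zhang, T. (2006). From $\epsilon$-entropy to KL-entropy: Analysis of minimum information complexity density estimation. \emph{Ann. Statist.} 34, 2180--2210.

Ziersen, S. C., and Martinussen, T. (2025). Causal effect on the number of life years lost due to a specific event: Average treatment effect and variable importance. arXiv:2502.00120.
\par}

\appendix
\section{Properties of the influence function}

In this appendix $\hat\lambda_i\in[0,\bar\lambda]$ and $w\ge0$ are fixed functions, with $\hat W=rw$ bounded. Put $D=\sum_i|\hat\lambda_i-\lambda_i|$ and
\[
\mathcal R=\int|\hat W-W|D\dd\mu,\qquad\mathcal E=\int(\hat W-W)^2\dd\mu,\qquad\mathcal D=\int D^2\dd\mu .
\]
The first lemma rests on the remainder identity in Lemma C.1 of Ziersen and Martinussen (2025), which we rederive conditionally on $X$.

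\begin{lemma}\label{lem:rem}
$P\sup_t|E(\hat\varphi_t^a\mid X)-L_j(t)|\le\mathcal R$.
\end{lemma}
\begin{proof}
Let $\ell(s)=\int_s^t(t-u)S(u)\lambda_j(u)\dd u/S(s)$. Then $\ell(0)=L_j(t)$, $\ell(t)=0$ and $H_{ij}(s,t)=\ind(i=j)(t-s)-\ell(s)$. Differentiation gives $\{S(\hat\ell-\ell)\}'=-S\sum_i\hat H_{ij}(\hat\lambda_i-\lambda_i)$, so
\begin{equation}\label{duh}
\hat L_j(t)-L_j(t)=\sum_i\int_0^tS\hat H_{ij}(\hat\lambda_i-\lambda_i)\dd s .
\end{equation}
Hence $E(\hat\varphi_t^a\mid X)-L_j(t)=\sum_i\int_0^tS\hat H_{ij}(1-gw)(\hat\lambda_i-\lambda_i)\dd s$. Now use $|\hat H_{ij}|\le r$ and $r|1-gw|=g|W-\hat W|$.
\end{proof}

\begin{lemma}\label{lem:emp}
Let $\mathbb G$ be the empirical process of an i.i.d.\ sample of any size from $P$. Under Assumption A, both $E\sup_t\{\mathbb G(\hat\varphi_t^a-\varphi_t^a)\}^2$ and $\sup_tP(\hat\varphi_t^a-\varphi_t^a)^2$ are bounded by a constant times
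\begin{equation}\label{empb}
\mathcal E+P\int rWD^2\dd s+P\Big\{\Big(1+\int rW\dd s\Big)\int D^2\dd s\Big\}.
\end{equation}
This tends to zero when $\mathcal E$ and $\mathcal D$ do.
\end{lemma}
\begin{proof}
Let $\phi_t(u)=(t-u)_+/r(u)$, which is nonincreasing in $u$ with values in $[0,1]$. By Fubini's theorem, $\hat\varphi_t^a=\int\phi_t\hat W\dd M_j+\int\phi_t\hat Z\dd u$, where
\[
\hat Z(u)=\{\hat WR(\lambda_j-\hat\lambda_j)\}(u)+(r\hat S\hat\lambda_j)(u)\Big[1-\sum_i\int_0^u\frac w{\hat S}\{\mathrm dM_i-R(\hat\lambda_i-\lambda_i)\dd s\}\Big].
\]
Let $Z$ be the same process at the true nuisance functions. Since $\phi_t$ is a mixture of indicators of initial intervals with total mass at most one, Doob's inequality gives
\[
E\sup_t\Big\{\mathbb G\int\phi_t(\hat W-W)\dd M_j\Big\}^2\le4\bar\lambda\mathcal E .
\]
By Cauchy--Schwarz, the corresponding quantity for $\int\phi_t(\hat Z-Z)\dd u$ is at most $P\int(\hat Z-Z)^2\dd u$. The same bounds hold for second moments under $P$.

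To bound $\hat Z-Z$ we use $S,\hat S\ge e^{-2\bar\lambda}$, $|\hat S-S|\le\int D\dd s$, and $r(u)\le r(s)$ for $s\le u$. The two terms of $\hat Z$ that contain $R(\hat\lambda_i-\lambda_i)$ contribute at most a constant times $\int\hat W^2D^2\dd\mu\lesssim\mathcal E+P\int rWD^2\dd s$. With $M=M_1+M_2$, the rest of $\hat Z-Z$ is
\[
r(\hat S\hat\lambda_j-S\lambda_j)(u)\Big(1-\int_0^u\frac{\mathrm dM}{gS}\Big)-(r\hat S\hat\lambda_j)(u)\int_0^u\Big\{\frac{w-1/g}{\hat S}+\frac1g\Big(\frac1{\hat S}-\frac1S\Big)\Big\}\dd M .
\]
By the martingale isometry given $X$, its contribution is bounded by the first and third terms of \eqref{empb}.

For the last claim, $P\int rD^2\dd s\le y\mathcal D+4\bar\lambda^2P\int r\ind(W>y)\dd s$ for every $y$. Thus $P\int rD^2\dd s\to0$, and $P\int D^2\dd s\to0$ because $D$ is bounded. Insert $rW\le y+rW\ind(W>y)$ in \eqref{empb} and let $y\to\infty$ last.
\end{proof}

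\begin{proof}[\textbf{Proof of Proposition \ref{prop:nec}}]
Take an arm in which $P\int r^2/g\dd s=\infty$. Since $g$ is nonincreasing, $\int_0^{t_0}r^2/g\dd s\le3(1-t_0)^{-3}\int_{t_0}^1r^2/g\dd s$. Therefore $v_y^2=\int S\lambda_j(W\wedge y)^2\dd\mu\to\infty$ as $y\to\infty$. As $H_{jj}(s,1)\ge e^{-2\bar\lambda}r(s)$, the variance of $\tilde\psi_1$ is infinite.

For fixed $y$, multiply $\lambda_j$ in this arm by $1-n^{-1/2}(W\wedge y)/v_y$ on $[0,1)$. The Kullback--Leibler divergence between the two $n$-sample laws tends to $1/2$, so their total variation distance is at most $1/2+o(1)$. By \eqref{duh}, $\sqrt n$ times the absolute change in $\psi_j(1)$ has limit at least $e^{-2\bar\lambda}v_y$. A regular estimator has the same tight limit law under both sequences, whatever $y$. For large $y$ it would give a test whose two error probabilities sum to less than $1/4$, a contradiction.
\end{proof}

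\section{Proof of asymptotic results}

Fix an arm and a training sample. Where $r_k>0$, define
\[
g_k=\begin{cases}\pi\vee2^{-k},&\sigma_k=0,\\ g(\sigma_k),&\sigma_k>0,\end{cases}\qquad G_k(s)=\frac{g(s)}{g_k},\qquad\zeta_k=\frac{2^kg_k}{r_k}.
\]
Then $G_k$ is the function estimated by $\hat G_k$, because $f_u(\pi_u)=1\wedge(\pi/u)$. Moreover $\zeta_0=1$, and $gw=\zeta_kG_k/\hat G_k$ on $I_k$ for $k<\kappa$. Let $U_k=\sup_{\sigma_k\le s<1}|\hat G_k^{1/2}-G_k^{1/2}|$ and
\[
b_k=r_k|\zeta_k^{1/2}-1|,\qquad d_k^2=2^{k+1}r_kg_kU_k^2,\qquad e_k^2=2^{k+1}\int_{\sigma_k}^1g\Big(\sum_i|\hat\lambda_{i,k}-\lambda_i|\Big)^2\dd s .
\]
Where $r_k=0$, set $g_k=b_k=d_k=e_k=0$. The first lemma shows that the errors of successive stages add up, although the weights multiply.

\begin{lemma}\label{lem:path}
For almost every $x$ we have $b_{k+1}\le b_k+d_k$. If $k<\kappa$, then also
\[
\int_{I_k}r\{(gw)^{1/2}-1\}^2\dd s\le(b_k+d_k)^2.
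\]
\end{lemma}
\begin{proof}
For the first claim we may assume $r_{k+1}>0$. Put $c=r_{k+1}/(2r_k)$ and $G^*=g_{k+1}/g_k$, so that $\zeta_{k+1}=\zeta_kG^*/c$. Right-continuity gives $\hat G_k(\sigma_{k+1})\le c$. We show that $|\sqrt{G^*}-\sqrt c|\le U_k$.

If $\sigma_{k+1}>\sigma_k$, then $G^*=G_k(\sigma_{k+1})$ and $\hat G_k(\sigma_{k+1})\le c\le\hat G_k(\sigma_{k+1}-)$. The bound follows from the continuity of $G_k$. If $\sigma_{k+1}=\sigma_k$, both must be zero, since otherwise $\hat G_k(\sigma_k)=1$. Then $c=1/2\ge\hat G_k(0)$ and $G^*=G_k(0)\vee1/2$, and the bound holds again. Consequently
\[
b_{k+1}\le r_{k+1}|\zeta_k^{1/2}-1|+r_{k+1}(\zeta_k/c)^{1/2}U_k\le b_k+(2r_k^2\zeta_k)^{1/2}U_k=b_k+d_k .
\]
On $I_k$ we have $r\le r_k$ and $r/\hat G_k\le2r_k$. Hence
\[
r^{1/2}|(gw)^{1/2}-1|\le r^{1/2}|\zeta_k^{1/2}-1|+(r\zeta_k/\hat G_k)^{1/2}U_k\le r_k^{-1/2}(b_k+d_k).
\]
The second claim follows because $I_k$ has length at most $r_k$.
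\end{proof}

The next lemma describes the stopping rule. Put
\[
\rho_k=P(r_kg_k),\qquad z_k=Pr_k^2,\qquad Q(y)=P\int r\ind(W\ge y)\dd s ,
\]
and let $y_0=256e^{2\bar\lambda}$ and $c_k=2^kQ(2^{k-1}/y_0)$. Summing a geometric series gives
\begin{equation}\label{ck}
\sum_{k\ge k_0}c_k\lesssim P\int rW\ind(W\ge2^{k_0-1}/y_0)\dd s .
\end{equation}
By A2, the right side tends to zero as $k_0\to\infty$ and is $\lesssim2^{-k_0(q-1)}$.

\begin{lemma}\label{lem:stop}
For $k<J$,
\begin{align}
4^kE\{\rho_k\ind(k<\kappa)\}&\lesssim c_k+4^k/m,\label{pass}\\
E\{z_k\ind(\kappa=k)\}&\lesssim E\{\ind(k\le\kappa)Pb_k^2\}+2^k/m.\label{fail}
\end{align}
Moreover, $J-\kappa\to\infty$ in probability and $2^\kappa=O_p(m^{1/(1+q)})$.
\end{lemma}
\begin{proof}
Let $p_k=P\varrho_{\sigma_k,2^{-k}}$. Given $X$, the retention probability is $r_kS(\sigma_k)g_k$ if $\sigma_k>0$, and $\pi+2^{-k}(1-\pi)$ otherwise. Thus $e^{-2\bar\lambda}\rho_k\le p_k\le2\rho_k$.

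Let $\hat p$ be an average of $m$ i.i.d.\ variables in $[0,1]$ with mean $p>0$. Both $(\hat p-2p)_+$ and $(p-2\hat p)_+$ are at most $(\hat p-p)^2/p$, which has expectation at most $1/m$. If $p=0$, both vanish. The monitoring half is independent of the landmarks. Hence there is a variable $\xi_k\ge1/m$ with $E\xi_k\le3/m$ such that
\[
\hat p_k\le2p_k+\xi_k,\quad p_k\le2\hat p_k+\xi_k,\quad\hat z_k\le2z_k+\xi_k,\quad z_k\le2\hat z_k+\xi_k .
\]

Suppose $\kappa=k$. Then \eqref{stop} gives $z_k\le2^k\rho_k/4+2^{k+1}\xi_k$. Also $2^k\rho_k=P(r_k^2\zeta_k)\le2z_k+2Pb_k^2$. So $z_k\le Pb_k^2+2^{k+2}\xi_k$, which proves \eqref{fail}.

Next, for every $y>0$,
\begin{equation}\label{zk}
z_k\le2^k\rho_k/y+3Q(2^{k-1}/y).
\end{equation}
Indeed, if $\zeta_k>y$, then $r_k^2\le2^kr_kg_k/y$. If $\zeta_k\le y$, then $g\le g_k\le y2^{-k}r_k$ after $\sigma_k$. In that case $W\ge2^{k-1}/y$ on $[\sigma_k,\sigma_k+r_k/2]$, and the integral of $r$ over this interval is $3r_k^2/8$.

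Suppose $k<\kappa$, so that $2^k(\hat p_k+1/m)\le64z_k+32\xi_k$. Insert \eqref{zk} and $\rho_k\le e^{2\bar\lambda}(2\hat p_k+\xi_k)$. For $y\ge y_0$ the term in $\hat p_k$ can be absorbed on the left, which yields
\[
\hat p_k+1/m\lesssim2^{-k}Q(2^{k-1}/y)+(y^{-1}+2^{-k})\xi_k
\]
with a constant independent of $y$. The bound on $\hat p_k$ at $y=y_0$ gives \eqref{pass}. The bound on $1/m$ and Markov's inequality give
\[
\Pr(k<\kappa)\lesssim m2^{-k}Q(2^{k-1}/y)+y^{-1}+2^{-k}.
\]
By A2, $vQ(v)\to0$ as $v\to\infty$. For $k=J-l$ with $l$ and $y$ fixed, the first and third terms therefore tend to zero. As $y$ is arbitrary, $J-\kappa\to\infty$ in probability. The last claim follows from the same display and $Q(v)\lesssim v^{-q}$.
\end{proof}

\begin{lemma}\label{lem:nuis}
Under the conditions of Theorem \ref{thm:main}, $\mathcal R=o_p(m^{-1/2})$, $\mathcal E=o_p(1)$ and $\mathcal D=o_p(1)$.
\end{lemma}
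\begin{proof}
\emph{Errors of one stage.} Let $E_k$ denote expectation given the monitoring half and the stages before $k$. These determine $\sigma_k$ and the event $\{k<\kappa\}$, and they are independent of block $k$. We claim that
\begin{equation}\label{stage}
E_kPe_k^2\lesssim2^k\rho_k^{1-2\alpha}m_k^{-2\alpha},\qquad E_kPd_k^2\lesssim2^k\rho_k^{1-2\beta}m_k^{-2\beta}.
\end{equation}
The first bound is B1, since $\mu_{\sigma_k}\le\rho_k$. For the second, note that $z\mapsto f_u(z^2)^{1/2}$ is $2^{3/2}$-Lipschitz on $[0,1]$: where it is below one, its derivative is $\{1-(1-u)z^2\}^{-3/2}$ and $1-(1-u)z^2\ge1/2$. Writing $U_k^C$ for the supremum error of $\hat S_{\sigma_k}^{1/2}$, we obtain
\[
r_kg_kU_k^2\lesssim r_kg(\sigma_k)(U_k^C)^2+\ind(\sigma_k=0)\,g_k(\hat\pi_u^{1/2}-\pi_u^{1/2})^2 .
\]
Up to constants, the two coefficients are the probabilities, given $X$, of entering the samples in B2 and B3. Each of these samples has a binomial size $N$ with parameters $m_k$ and some $p\le2\rho_k$, and is i.i.d.\ given $N$. By Jensen's inequality, $E_k(N+1)^{-2\beta}\le(m_kp)^{-2\beta}$. Each term thus contributes $\lesssim p^{1-2\beta}m_k^{-2\beta}$, which proves \eqref{stage}.

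Since $\mathcal D\le\sum_{k<J}2^{-k}Pe_k^2$, $\rho_k\le1$ and $m_k\gtrsim m/J^2$, we get
\begin{equation}\label{Db}
E\mathcal D\lesssim J^3m^{-2\alpha}\to0 .
\end{equation}
Put $\delta_k^2=E\{\ind(k<\kappa)Pd_k^2\}$, $\epsilon_k^2=E\{\ind(k<\kappa)Pe_k^2\}$ and $h_k=\sum_{i\le k}\delta_i$. By \eqref{pass}, $E\{\rho_k\ind(k<\kappa)\}\lesssim4^{-k}$. Write $l=J-k$, so that $m_k\gtrsim4^J/l^2$. Jensen's inequality in \eqref{stage} then gives
\begin{equation}\label{de}
\delta_k\lesssim2^{-J/2}\,l\,2^{l(1/2-2\beta)},\qquad\epsilon_k\lesssim2^{-J/2}\,l\,2^{l(1/2-2\alpha)} .
\end{equation}

\emph{Accumulated error.} By Lemma \ref{lem:path}, $b_0=0$ and Minkowski's inequality, both $E\{\ind(k<\kappa)P(b_k+d_k)^2\}$ and $E\{\ind(k\le\kappa)Pb_k^2\}$ are at most $h_k^2$. Let
\[
\mathcal H=\int(\hat W^{1/2}-W^{1/2})^2\dd\mu=P\int r\{(gw)^{1/2}-1\}^2\dd s .
\]
The interval $[\sigma_\kappa,1)$ contributes $z_\kappa/2$ to $\mathcal H$. For fixed $l_0\ge1$, the event $\mathcal A=\{\kappa\le J-l_0\}$ has probability tending to one. Lemma \ref{lem:path} and \eqref{fail} give
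\begin{equation}\label{Hb}
E(\mathcal H\ind_{\mathcal A})\lesssim\sum_{k\le J-l_0}(h_k^2+2^k/m).
\end{equation}
For $v,v'\ge0$ and $y>0$ we have $(v-v')^2\le4y(\sqrt v-\sqrt{v'})^2+v^2\ind(v>y)+v'^2\ind(v'>y)$. Since $\hat W\le2^{k+1}$ on $I_k$, and this region has $\mu$-measure at most $\rho_k$, it follows for each $k_0$ that
\begin{equation}\label{Eb}
\mathcal E\le2^{k_0+2}\mathcal H+\sum_{k_0\le k<\kappa}4^{k+1}\rho_k+P\int rW\ind(W>2^{k_0})\dd s .
\end{equation}

\emph{The case $\beta>1/4$.} Here \eqref{de} gives $h_k\lesssim2^{-J/2}l\,2^{l(1/2-2\beta)}$. Apply $|1-v^2|\le(1-v)^2+2v|1-v|$ with $v=(gw)^{1/2}$. Together with Cauchy--Schwarz on each $I_k$, Lemma \ref{lem:path} and $\int_{I_k}rgwD^2\dd s\le e_k^2$, this yields
\[
\mathcal R\le2\bar\lambda\mathcal H+2\sum_{k<\kappa}P\{(b_k+d_k)e_k\}.
\]
The $k$th summand, multiplied by $\ind(k<\kappa)$, has expectation at most $h_k\epsilon_k$. Hence
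\[
2^JE\{(\mathcal R+\mathcal H)\ind_{\mathcal A}\}\lesssim\sum_{l\ge l_0}\big\{l^22^{l(1-4\beta)}+l^22^{l(1-2\alpha-2\beta)}+2^{-l}\big\}.
\]
The series converges, $l_0$ is arbitrary and $2^J\ge\sqrt m$. So $\mathcal R$ and $\mathcal H$ are $o_p(m^{-1/2})$. By \eqref{pass}, the sum in \eqref{Eb} has expectation $\lesssim\sum_{k\ge k_0}c_k+4^{-l_0}$ on $\mathcal A$. Letting $m\to\infty$ and then $k_0,l_0\to\infty$ gives $\mathcal E=o_p(1)$.

\emph{The case $\beta\le1/4$.} Now \eqref{rate} means $\alpha+(1-1/q)\beta>1/2$, which forces $q>1$. By \eqref{de}, $h_k\lesssim J^2m^{-\beta}$, so \eqref{Hb} gives $\mathcal H=O_p(J^5m^{-2\beta})$. By \eqref{ck}, \eqref{pass} and $2^\kappa=O_p(m^{1/(1+q)})$, the last two terms of \eqref{Eb} are
\[
O_p\big(2^{-k_0(q-1)}+m^{-(q-1)/(q+1)}\big).
\]
Choose $2^{k_0}$ of order $m^{2\beta/q}$. Since $2\beta/q\le1/(q+1)$, we obtain $\mathcal E=O_p(J^5m^{-2\beta(1-1/q)})=o_p(1)$. Finally, by \eqref{Db},
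\[
\mathcal R\le(\mathcal E\mathcal D)^{1/2}=O_p\big(J^4m^{-\alpha-(1-1/q)\beta}\big)=o_p(m^{-1/2}).\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
Let $\mathbb P^v$ be the empirical measure of a fold and $\varphi_t=\varphi_t^1-\varphi_t^0$. Then
\[
\mathbb P^v\hat\varphi_t-\psi_j(t)=\mathbb P^v\tilde\psi_t+(\mathbb P^v-P)(\hat\varphi_t-\varphi_t)+\{P\hat\varphi_t-\psi_j(t)\}.
\]
Condition on the training sample and apply Lemma \ref{lem:nuis} in both arms. The second term is $o_p(n^{-1/2})$ uniformly in $t$ by Lemma \ref{lem:emp}, and the third by Lemma \ref{lem:rem}. Averaging over folds gives \eqref{al}. All bounds depend on $P$ only through the constants and the tail integrals named in the theorem. They therefore hold along any sequence of laws in such a family, which proves uniformity.

Lemma \ref{lem:emp} and Markov's inequality give $\mathbb P^v(\hat\varphi_t-\varphi_t)^2=o_p(1)$. Consistency of $\hat V(t)$ then follows from the law of large numbers.

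For weak convergence, consider \eqref{score} with the true hazards and $w=y\wedge(1/g)$. These functions are bounded and Lipschitz in $t$ with a deterministic constant, so their empirical process is tight in $C[0,1]$. They have $D=0$, and $\mathcal E\to0$ as $y\to\infty$. By Lemma \ref{lem:emp}, their empirical process approximates that of $\varphi_t^a$ in supremum norm, uniformly in $n$. This gives tightness, and the central limit theorem identifies the limit.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor}}]
As in Ziersen and Martinussen (2025), write the error in the numerator score as
\[
(\hat\varphi_t-\varphi_t)(X_l-\hat E^l)-(\hat\tau_j^l-\tau_j^l)(X_l-\hat E^l)-(\hat E^l-E^l)(\varphi_t-\tau_j^l).
\]
The mean of the first term is $o_p(n^{-1/2})$ by Lemmas \ref{lem:rem} and \ref{lem:nuis}. That of the second is bounded by $\|\hat\tau_j^l-\tau_j^l\|\|\hat E^l-E^l\|$, and that of the third is zero. Each term is $o_p(1)$ in $L_2(P)$. For the third, this holds because $\hat E^l-E^l$ is bounded and tends to zero in measure, while $\varphi_t\in L_2(P)$. The error in the denominator score has mean $\|\hat E^l-E^l\|^2$ and norm $o_p(1)$. Both cross-fitted means are thus asymptotically linear, and the delta method completes the proof.
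\end{proof}

\section{Construction of learners and proof of the lower bound}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:learn}}]
We use the argument of Barron and Cover (1991) and Zhang (2006). Let $f$ range over a countable set with $\sum_fe^{-\mathrm{pen}(f)}\le1$, and let the losses $Z_f$ satisfy $Ee^{-Z_f}\le e^{-d(f)}$. Then $\exp\sup_f\{md(f)-\sum_{i\le m}Z_f(O_i)-\mathrm{pen}(f)\}$ has expectation at most one. By Jensen's inequality, a minimizer $\hat f$ of $\sum_iZ_f(O_i)+\mathrm{pen}(f)$ satisfies
\begin{equation}\label{orac}
Ed(\hat f)\le\inf_f\{EZ_f+\mathrm{pen}(f)/m\}.
\end{equation}

For B1, take the union of $2^{-l}$-nets $\mathcal F_l$, $l\ge1$, with penalty $l+\log|\mathcal F_l|$. Let $Y_f$ be the loss $\int_\sigma^1Rf^2\dd s-2\int_\sigma^1f\dd N_i$ minus its value at $f=\lambda_i$. It is bounded, $EY_f=P\int_\sigma^1Sg(f-\lambda_i)^2\dd s$, and $EY_f^2\lesssim EY_f$. For a small $c$ depending on $\bar\lambda$, we can therefore take $Z_f=cY_f$ and $d(f)=cEY_f/2$. Now \eqref{orac} bounds the risk by a constant times $\min_l(\mu_\sigma4^{-l}+2^{lp_1}/m)$. This gives B1 if $m\mu_\sigma\ge1$. Otherwise B1 follows from $D\le2\bar\lambda$.

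For B2 and B3, the case $m=0$ is trivial. For $m\ge1$, maximize the censoring partial likelihood on $(\sigma,1)$, or the Bernoulli likelihood, over an $\epsilon$-net with $\epsilon=m^{-1/(2+p_2)}$. Let $Z_f$ be half the log likelihood ratio of the true law to the candidate law, and use a constant penalty. Then $d(f)$ may be taken to be half the squared Hellinger distance.

If the log censoring hazard is changed by $v$ with $|v|\le\epsilon\le1$, the Kullback--Leibler divergence is $E\int_\sigma^1R\lambda_C(e^v-1-v)\dd s\le\epsilon^2$, because a retained subject is censored at most once. A change of at most $\epsilon$ in a logit obeys the same bound, and $\operatorname{logit}\pi_u=\operatorname{logit}\pi-\log u$. So \eqref{orac} gives squared Hellinger risk $\lesssim\epsilon^2$, which is B3. For a retained subject with $A=a$, the event $\{\tilde T>s\}$ has conditional probability $S(s)S_C(s)/\{S(\sigma)S_C(\sigma)\}$ given $X$. Hellinger distance decreases on passing to the indicator of this event, and $S\ge e^{-2\bar\lambda}$. This gives B2.

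Finally, suppose the logit lies in a linear space of fixed dimension. Baraud and Chen (2024, Theorem 1 and the risk bound following it) give an estimator with squared Hellinger risk $\lesssim(1+\log m)/m$ for any covariate distribution, with a constant depending only on the dimension. Apply it after adding an intercept to the space.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:lower}}]
We randomize over a fine partition, in the manner of Robins and Ritov (1997).

\emph{The laws.} Let $X$ be uniform on $[0,1]$. In arm $0$ there are no events and no censoring before time $1$. In arm $1$ let $F_2=0$ and
\[
S_C(s)=1-(1-\theta)(2s\wedge1),\qquad F_1(s)=\omega(2s-1)_+,\qquad s\le1,
\]
where $\theta(x)\in(0,1]$ and $\omega(x)\in[0,1/2]$. After time $1$ use fixed conditional laws. Then $\lambda_1\le2$, $\lambda_1$ is Lipschitz in $\omega$, $W\le2/\theta$, and $\psi_1(1)=P\omega/4$. The law of $O$ given $X$ is affine in $(\theta,\theta\omega)$.

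Divide $[0,1]$ into $L$ equal cells and give them independent labels $z$. Write $\bar E$ for the average over labels. We compare the hypotheses $\omega=1/4$ and $\omega=1/4+h$, with the same $\theta$. Put $\epsilon=n^{-\alpha}$ and $\delta=n^{-\beta}$. In each case we also specify a default value $\theta^0$.
\begin{itemize}
\item[(i)] Let $z=\pm1$ with equal probability, $\theta=(1+\delta z)/2$, $h=\epsilon(\delta-z)$ and $\theta^0=1/2$. Then $P\bar Eh=\epsilon\delta$.
\item[(ii)] Let $z$ be Bernoulli with mean $b=\delta^2$. Put $u=b^{1/q'}$ and $h_1=\frac14\min\{1,\epsilon(bu)^{-1/2}\}$. Take $(\theta,h)=(u/2,h_1)$ if $z=1$ and $(\theta,h)=(1/2,-h_1bu/(1-b))$ if $z=0$, with $\theta^0=1/2$. Then $P\bar Eh=h_1b(1-u)$, which has order $\min(\delta^2,\epsilon\delta^{1-1/q'})$.
\item[(iii)] Define $b,u$ by $u=b^{1/q'}$ and $bu=(\epsilon\wedge\delta)^2$. For $x\le b$, let $z=\pm1$ with equal probability, $\theta=u(1+z/2)$, $h=(1/2-z)/6$ and $\theta^0=u$. For $x>b$, let $\theta=\theta^0=1/2$ and $h=0$. Then $P\bar Eh=b/12$.
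\end{itemize}
Choose $q'>q$ close enough to $q$. In each case there is then $c>0$ with $P\bar Eh\ge n^{-1/2+2c}$ for large $n$. The family consists of all these laws for large $n$ and all $L$, where in case (ii) we keep only label configurations with a proportion of ones at most $2b$. Since $bu^{-q'}=1$, the moment of order $q'$ is bounded over the family. From now on $n$ is fixed and $L\to\infty$. The discarded configurations then have probability tending to zero.

\emph{The oracle.} It is exact in arm $0$. In arm $1$ it returns the answer computed from $(\theta,\omega)=(\theta^0,1/4)$ if that answer meets the two required inequalities, and the truth otherwise. In case (iii) the default answer at $\sigma=0$ always meets them, since both squared errors are $\lesssim bu$. In case (i) it meets them for every landmark, since its pointwise errors are $\lesssim\epsilon$ and $\lesssim\delta$.

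In case (ii), fix a landmark. Let $A_1$ be the error of the default answer in B1, and let $A_2$ be $p_\sigma$ times its error in B2. We have $\bar E(\theta h^2)\lesssim\epsilon^2$, the censoring answer is wrong only on cells with $z=1$, and $\bar Eg\gtrsim1$. Hence
\[
\bar EA_1\lesssim\epsilon^2\bar E\mu_\sigma,\qquad\bar EA_2\lesssim\delta^2\bar Ep_\sigma .
\]
Each of $A_1,A_2,\mu_\sigma,p_\sigma$ is a sum of independent cell contributions of size $O(1/L)$. By Chebyshev's inequality, all four lie within $n^{-2}$ of their means with probability tending to one. This holds uniformly in $\sigma$, also given the labels of any $n$ cells. On that event $A_1\lesssim\epsilon^2\mu_\sigma$ if $\mu_\sigma>1/n$, and $A_2\lesssim\delta^2p_\sigma$ if $p_\sigma>1/n$. These bounds imply the required inequalities. If $\mu_\sigma\le1/n$ or $p_\sigma\le1/n$, the corresponding inequality holds by boundedness.

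Run the procedure with default answers throughout. Its queries are then functions of the data and its own randomization, and given these the labels of unoccupied cells remain independent with their original law. By a union bound over the $B_n$ queries, this run agrees with the actual one with probability tending to one.

\emph{The two hypotheses.} In all three cases $\bar E(\theta h)=0$. By affinity, the two mixture laws of the data coincide on the event that the $n$ covariates fall in distinct cells. Their total variation distance is therefore at most $n^2/L$. Under the first hypothesis $\psi_1(1)=1/16$. Under the second it converges in probability to $1/16+P\bar Eh/4$. For large $n$ these values differ by more than $3n^{-1/2+c}$. Under at least one mixture, the error thus exceeds $n^{-1/2+c}$ with probability at least $1/2-o(1)$. For large $L$, some law in the family gives probability at least $1/3$.
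\end{proof}

\end{document}
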